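# Optimal Agnostic Learning from Overlapping Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning from overlapping windows, every training example is computed from the last $k$ symbols of a single stream. Context-based prediction and system identification are typical instances. The standard agnostic analysis counts only one example in $k$, which multiplies the sample complexity by $k$. We determine the true cost of the overlap in two settings.

For a class of VC dimension $d$ whose features depend on the last $j\le k$ symbols, the minimax excess risk from $n$ examples is $\Theta(\sqrt{(jd+k)/n})$. The memory of the labels is therefore added to the complexity of the class and does not multiply it. The upper bound extends to $\beta$-mixing processes and nonconvex Lipschitz losses.

For linear predictors that read all $k$ symbols, with convex Lipschitz losses, the sample complexity is $\Theta(k\epsilon^{-2}\log\min\{k,1/\epsilon\})$, where mixing-time bounds give $O(k^2\epsilon^{-2})$. A one-pass gradient method attains this rate, and the logarithm is unavoidable.

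Both upper bounds treat the loss on a block of examples as a pairwise loss of two consecutive blocks of symbols, and compare the current model with the model two blocks earlier. We also obtain fast rates for misspecified least squares.

## 1 Introduction

Many learning tasks obtain their examples by sliding a window along one sequence. Let $(z_t)_{t\in\mathbb Z}$ be i.i.d. symbols, possibly hidden, and let $1\le j\le k\le n$. A *$(j,k)$-window stream* consists of features and labels
$$x_t=\phi(z_{t-j+1},\dots,z_t),\qquad y_t=\psi(z_{t-k+1},\dots,z_t),$$
where $\phi$ and $\psi$ are arbitrary and unknown. Given $S=\{(x_t,y_t):t\in[n]\}$, the learner aims to minimize the population risk $F(h)=\mathbb E\,\ell(h(x_1),y_1)$ over a class $\mathcal H$. The setting is agnostic: no relation between $\psi$ and $\mathcal H$ is assumed.

The main difficulty is that examples fewer than $k$ steps apart are dependent. Blocking arguments [28, 19] and analyses of gradient descent on mixing data [2, 8] handle this by replacing $n$ with $n/k$. This loss is known as sample size deflation [31]. It can be avoided for well-specified models [24, 29], and it is necessary for some agnostic problems [4, 8]. Those lower bounds do not say whether slowly mixing labels are enough to cause it, or whether it occurs for linear prediction from a long context. To our knowledge, the minimax rates in both cases have remained open.

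We settle both cases, starting from an idea that Yang, Lei, Wang, Yang and Ying [27] developed for pairwise learning. They pair each instance with its predecessor and analyze the resulting loss at the iterate from two steps earlier, which is independent of both instances. If a window stream is cut into blocks of length $k$, the loss on a block is a pairwise loss of the current and previous blocks, so the same lag applies. The lag costs only the change in the model's *predictions on the current block*, and we show that this change is far below its worst-case bound. Our contributions are as follows.

- For every class of pseudo-dimension $d$, we prove uniform convergence at the rate $O(\sqrt{(jd+k)/n})$, in place of $O(\sqrt{kd/n})$. For general stationary data, $j$ is the mixing time of the features alone and $k$ is that of the labeled process. We give a matching lower bound.
- For linear predictors on the whole window, we give a one-pass algorithm with excess risk $O(\sqrt{k\Lambda/n})$, where $\Lambda=\log(2\min\{k,n/k\})$, in place of $O(k/\sqrt n)$. We prove a matching lower bound for all proper learners.
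- For misspecified least squares over a convex class of metric entropy $\log N$, we obtain the fast rate $O((j\log N+k)/n)$.

Section 2 gives examples and related work, and Section 3 describes the algorithms. Section 4 states the main bounds, Section 5 treats least squares, and Section 6 concludes. The proofs are in the Appendix. Throughout, $C,c>0$ denote absolute constants.

## 2 Motivating Examples and Related Work

### 2.1 Motivating Examples

**Labels with carry-over.** Items arrive independently, but the response to an item depends on the previous $k$ items. For example, a rater's standards may shift with what was recently shown. Here $j=1$, and the label noise depends on neighboring features.

**Relative labels.** An item is labeled by the rank of its outcome among the last $k$ outcomes. This is a $k$-wise analogue of pairwise ranking, again with $j=1$.

**Prediction from a long context.** A filter or linear sequence model predicts $y_t$ from $x_t=(u_t,\dots,u_{t-k+1})$, while the true system is nonlinear. Here $j=k$, and the number of parameters is itself proportional to $k$.

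### 2.2 Related Work

Blocking bounds for mixing processes go back to Yu [28] and were developed for Rademacher complexities in [19]. Agarwal and Duchi [2] and Duchi et al. [8] used lagged iterates for online algorithms on mixing data. Abélès et al. [1] derived generalization bounds from online learning with delays. In these results the mixing time multiplies the complexity term. Kar et al. [13] raised higher-order losses as a challenge for online learning with buffers, and [27] obtained optimal rates for $k=2$.

For well-specified models, martingale arguments give rates comparable to the independent case [24, 29], including for impulse response estimation [21]. For misspecified regression on general Markov chains, Bresler et al. [4] proved a lower bound proportional to the mixing time times the dimension. Instance-dependent bounds for the square loss [30, 31] and for linear stochastic approximation [20] replace the mixing time in the leading term by a long-run variance. That variance can itself be of order $k$, and the required sample size still involves a product of mixing time and complexity.

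The closest precursors of our additive bound are Efromovich [9] and Yang [26]. They showed that in random-design regression, long-memory errors cost no more than estimating a mean. Their models are well specified and their errors are independent of the design. Deb and Mukherjee [7] showed that i.i.d. exponents can persist under dependence for sufficiently rich classes. We allow the labels to depend arbitrarily on neighboring features, so conditioning on the labels does not leave an independent design.

Our proofs also use several known tools: information-theoretic control of a data-dependent hypothesis [23, 25], Rademacher averages of relative-entropy balls [18], circulant bounds for random Toeplitz matrices [17], and block updates for adaptive filters [5].

## 3 Proposed Algorithms for Learning from Overlapping Windows

Let $B_b=\{(b-1)k+1,\dots,bk\}\cap[n]$ be the $b$-th block, and let $m=\lceil n/k\rceil$. All spaces are standard Borel and all classes are pointwise separable. We assume that the minimizers below exist and are measurable.

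**Offline learning setting.** For a general class we use empirical risk minimization on all examples:
$$\hat h\in\arg\min_{h\in\mathcal H}\Big[F_S(h):=\frac1n\sum_{t=1}^n\ell(h(x_t),y_t)\Big].$$
This method needs no knowledge of $j$ or $k$, and we analyze it for any stationary process $(x_t,y_t)$.

For σ-fields $\mathcal A$ and $\mathcal B$, let $\beta(\mathcal A,\mathcal B)$ be the total variation distance between their joint law and the product of their marginals. Define
$$\beta(k)=\beta\big(\sigma(x_t,y_t:t\le0),\ \sigma(x_t,y_t:t\ge k)\big),\qquad \beta_X(j)=\beta\big(\sigma(x_t:t\le0),\ \sigma(x_t:t\ge j)\big).$$
Both coefficients vanish for a $(j,k)$-window stream.

**Online learning setting.** Here $x_t=(u_t,\dots,u_{t-k+1})$ with $u_t\in\mathbb R^p$, and $n=mk$. A model $w=(w^{(0)},\dots,w^{(k-1)})\in\mathbb R^{q\times kp}$ predicts $wx_t=\sum_iw^{(i)}u_{t-i}\in\mathbb R^q$. We write $\|w\|$ for its Frobenius norm and $\Pi_{\mathcal W}$ for projection onto the parameter set.

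The examples in $B_b$ involve $K=2k-1$ inputs, which we list as $U_{b,a}=u_{(b-2)k+2+a}$ for $0\le a<K$. Their unitary Fourier transform is
$$\widehat U_b(\omega)=K^{-1/2}\sum_{a=0}^{K-1}U_{b,a}e^{-\mathrm i\omega a},\qquad \omega\in\tfrac{2\pi}{K}\{0,\dots,K-1\}.$$

> **Algorithm 1: Paired-block gradient descent**
>
> **Inputs:** step size $\eta$ and threshold $M$. Set $v_{-1}=v_0=0$.
>
> For $b=1,\dots,m$:
> 1. Set to zero every $\widehat U_b(\omega)$ of norm greater than $M$, and invert the transform.
> 2. Form the windows $\tilde x_t$, $t\in B_b$, from the resulting real sequence, and let $f_b(w)=\frac1k\sum_{t\in B_b}\ell(w\tilde x_t,y_t)$.
> 3. Set $v_b=\Pi_{\mathcal W}(v_{b-1}-\eta\nabla f_b(v_{b-1}))$, using any subgradient.
>
> **Output:** $\bar w=\frac1m\sum_{b=1}^mv_{b-2}$.

> **Algorithm 2: Online gradient descent on every window**
>
> **Input:** step size $\eta$. Set $w_0=v_{-1}=v_0=0$.
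>
> For $t=1,\dots,n$:
> 1. Set $w_t=w_{t-1}-\eta g_tx_t^\top$, where $g_t$ is a subgradient of $\ell(\cdot,y_t)$ at $w_{t-1}x_t$.
> 2. If $t=bk$, replace $w_t$ by $\Pi_{\mathcal W}(w_t)$ and call it $v_b$.
>
> **Output:** $\bar w=\frac1m\sum_{b=1}^mv_{b-2}$.

**Remark 1.** The function $f_b$ depends only on the symbols of blocks $b$ and $b-1$. Apart from the thresholding, Algorithm 1 is the online method of [27] with blocks in place of instances.

## 4 Generalization Analysis

For empirical risk minimization, the excess risk is controlled by the generalization error, which we study in Section 4.2. For the online algorithms, it is controlled by the optimization error at lagged iterates, which we study in Section 4.3.

### 4.1 Excess Generalization Error

**Assumption 1.** We use one of the following conditions.

- **(A1)** The process $(x_t,y_t)$ is stationary. The class $\mathcal H$ consists of $[0,1]$-valued functions and has pseudo-dimension at most $d$, where $d\ge1$. The loss takes values in $[0,1]$ and is 1-Lipschitz in its first argument.
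- **(A2)** The data form a $(k,k)$-window stream with $x_t=(u_t,\dots,u_{t-k+1})$. Each $u_t$ is a fixed function of $z_t$, with $\mathbb Eu_t=0$ and $\mathbb E\exp(\|u_t\|^2/4)\le2$. The loss is convex and 1-Lipschitz in its first argument, and $\ell(0,y_t)$ is integrable. The set $\mathcal W$ is closed and convex, contains $0$, and lies in the unit ball.

Condition (A1) does not require convexity. It includes binary classification with the zero-one loss $|h(x)-y|$, in which case $d$ is the VC dimension.

**Theorem 1 (General Classes).** *Let (A1) hold. For all $1\le j\le k\le n$,*
$$\mathbb EF(\hat h)-\inf_{\mathcal H}F\le C\Big(\sqrt{\frac{jd+k}{n}}+\beta_X(j)+\beta(k)\Big).$$

**Theorem 2 (Linear Predictors).** *Let (A2) hold, and put $\Lambda=\log(2\min\{k,m\})$.*

*(a) Algorithm 1 with $M=C\sqrt{\log(2m)}$ and $\eta=(m\Lambda)^{-1/2}$ satisfies*
$$\mathbb EF(\bar w)-\min_{\mathcal W}F\le C\sqrt{k\Lambda/n}.$$

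*(b) Algorithm 2 with $\eta=1/(\sqrt{nk}\log(2k))$ satisfies*
$$\mathbb EF(\bar w)-\min_{\mathcal W}F\le C\log(2k)\sqrt{k/n}.$$

Theorem 1 and Theorem 2(a) cannot be improved by more than a constant factor.

**Theorem 3 (Lower Bounds).**

*(a) Let $\mathcal H$ be any binary class of VC dimension $d\ge1$, and let $j\le k\le n$. For every learner there is a $(j,k)$-window stream on which its expected excess zero-one risk is at least $c\min\{1,\sqrt{(jd+k)/n}\}$.*

*(b) Let $k\ge6$, $n=mk$ and $p=q=1$, and let $\mathcal W$ be the unit ball. For every learner with output in $\mathcal W$ there is an instance of (A2), with standard Gaussian inputs, on which its expected excess risk is at least $c\sqrt{k\Lambda/n}$.*

**Remark 2.** With independent features, the sample complexity is $\Theta((d+k)/\epsilon^2)$. Thus a number of blocks that depends only on $\epsilon$ suffices whenever $d\le k$. Blocking requires a number of blocks proportional to $d$.

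**Remark 3.** Under (A2) we have $\mathbb E\|x_t\|^2=O(k)$, so $O(k/\epsilon^2)$ independent windows would suffice. For overlapping windows, Theorems 2 and 3 give the sample complexity
$$\Theta\big(k\epsilon^{-2}\log\min\{k,1/\epsilon\}\big)$$
for $k\ge6$ and $\epsilon\le c$. The logarithm arises because the labels can follow whichever frequency happens to be strongest in the recent inputs. None of the constants depends on $p$ or $q$.

### 4.2 Decoupling and Generalization Errors

Let $P$ be the law of $x_1$, and let $\|\cdot\|_P$ be the norm of $L^2(P)$. For a measurable $\xi:\mathcal X\times\mathcal Y\to[-1,1]$, write $\xi_t=\xi(x_t,y_t)$ and
$$\mu(g)=\mathbb E[\xi_1g(x_1)],\qquad \Delta(g)=\frac1n\sum_{t=1}^n\xi_tg(x_t)-\mu(g).$$
The following inequality is our main tool.

**Theorem 4.** *Let $(x_t,y_t)$ be stationary and let $1\le j\le k\le n$. For $l=0,\dots,L$, let $\hat g_l$ be chosen, as a function of $S$, from a fixed set of $N_l$ functions $\mathcal X\to[-1,1]$. Put $r_l^2=\mathbb E\|\hat g_l\|_P^2$. If $\hat g=\sum_l\hat g_l$ takes values in $[-1,1]$, then*
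$$|\mathbb E\Delta(\hat g)|\le\sum_{l=0}^L\Big(r_l\sqrt{\frac{2k}n}+6r_l\sqrt{\frac{j\log N_l}n}+\frac{8j\log N_l}n\Big)+4\beta(k)+2\beta_X(j).$$

**Remark 4.** An offline learner has no iterates to lag. We create them by taking the conditional mean $g_b$ of its output given the first $b$ blocks. The lag then costs $\sum_{t\in B_b}|g_b-g_{b-2}|(x_t)$.

Bounding each summand by Pinsker's inequality would recover the multiplicative rate $\sqrt{k\log N/n}$. However, the labels enter this cost only through the choice of $g_b$, so a uniform law of large numbers for the features applies within the block. It replaces the cost by an $L^2(P)$ distance, and the squares of these distances have a bounded sum whatever the class.

Chaining Theorem 4 gives uniform convergence.

**Theorem 5.** *Let (A1) hold. For all $1\le j\le k\le n$,*
$$\mathbb E\sup_{h\in\mathcal H}|F_S(h)-F(h)|\le C\Big(\sqrt{\frac{jd+k}n}+\beta_X(j)+\beta(k)\Big).$$

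### 4.3 Optimization Error

A single window can give a gradient of norm about $\sqrt k$. The average loss on a block, in contrast, has Lipschitz constant of order $\max_\omega\|\widehat U_b(\omega)\|$, whatever the labels are. This leads to the following bounds.

**Theorem 6.** *Let (A2) hold, and let $w\in\mathcal W$.*

*(a) Algorithm 1 satisfies*
$$\mathbb EF(\bar w)-F(w)\le\frac1{2\eta m}+C\eta\min\{M^2,\log(2k)\}+Ce^{-cM^2}.$$

*(b) Algorithm 2 satisfies*
$$\mathbb EF(\bar w)-F(w)\le\frac1{2\eta n}+C\eta k\log^2(2k).$$

## 5 Application: Fast Rates for Misspecified Least Squares

The bound in Theorem 4 scales with the norm of the selected function, so it also yields fast rates.

**Theorem 7.** *Let $(x_t,y_t)$ be stationary with $y_t\in[0,1]$, and let $\ell(a,y)=(a-y)^2$. Let $\mathcal H$ be a convex class of $[0,1]$-valued functions with risk minimizer $h^*$. Suppose that $\mathcal H$ contains a $\delta$-net of size $N$ in the supremum norm. Then for all $1\le j\le k\le n$,*
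$$\mathbb EF(\hat h)-F(h^*)\le C\Big(\frac{j\log N+k}n+\delta+\beta_X(j)+\beta(k)\Big).$$

**Remark 5.** For a $d$-parameter class with $\log N=O(d\log(1/\delta))$ on a window stream, the rate is $O((jd\log n+k)/n)$. No condition such as $n\gtrsim kd$ is needed, and the residual $y_t-h^*(x_t)$ need not be conditionally centered.

## 6 Conclusion

We determined the minimax rates of agnostic learning from overlapping windows, for general VC classes and for linear predictors with convex losses. In the first case, only the memory of the features multiplies the dimension. In the second, the overlap costs a logarithmic factor. Both analyses compare the current model with the model two blocks earlier and measure the difference through predictions on the current block.

One case between these two remains open. For halfspaces on the whole window with the zero-one loss, Theorem 1 gives $O(k^2/\epsilon^2)$ and Theorem 2 does not apply. We do not know whether $\tilde O(k/\epsilon^2)$ examples suffice for Gaussian inputs.

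## A Proofs of Generalization Error (Theorems 4 and 5)

We use three standard facts.

**(F1) Coupling [3; 22, Lemma 5.1].** Let $\mathcal A$ be a σ-field and $V$ a random variable. Using an independent uniform variable, one can construct $V^*$ with the law of $V$, independent of $\mathcal A$, such that $\mathbb P(V^*\ne V)=\beta(\mathcal A,\sigma(V))$.

Apply this successively along an arithmetic progression of step $j$, with $\mathcal A$ generated by the earlier features and the earlier uniform variables. This turns the features along the progression into an i.i.d. sequence, and changes each one with probability at most $\beta_X(j)$.

**(F2) Contraction with an offset [18].** For independent uniform signs $\sigma_i$ and arbitrary functions $a_i$ and $A$ of an index $\nu$,
$$\mathbb E\sup_\nu\Big[A(\nu)+\sum_i\sigma_i|a_i(\nu)|\Big]\le\mathbb E\sup_\nu\Big[A(\nu)+\sum_i\sigma_ia_i(\nu)\Big].$$

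**(F3) VC classes [10, 6].** A binary class $\mathcal C$ of VC dimension at most $d$ contains, for each $l\ge0$, a $2^{-l}$-net $\mathcal C_l$ in $L^2(P)$ with $\log|\mathcal C_l|\le Cd(l+1)$. For $s$ i.i.d. points, $\mathbb E\sup_{h\in\mathcal C}|\sum_{i}(h(x_i)-Ph)|\le C\sqrt{sd}$. The class $\{|h-h'|:h,h'\in\mathcal C\}$ has VC dimension at most $Cd$.

For a distribution $\nu$ on a finite set of functions, write $g_\nu=\int g\,d\nu(g)$.

**Lemma A.1.** *Let $\pi$ be a distribution on a finite set of functions $\mathcal X\to[-1,1]$. Let $x_1,\dots,x_s$ be i.i.d. with law $P$, and let $0<\lambda\le1/2$. Define*
$$\Omega(\nu)=\frac{\mathrm{KL}(\nu\|\pi)}\lambda+4\lambda s\int\|g\|_P^2\,d\nu(g).$$
*Then*
$$\mathbb E\sup_\nu\Big[\sum_{i=1}^s|g_\nu-g_\pi|(x_i)-sP|g_\nu-g_\pi|-\Omega(\nu)\Big]\le0.$$

*Proof.* Introduce a ghost sample and symmetrize, assigning half of $\Omega$ to each sample. The left side is at most
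$$2\,\mathbb E\sup_\nu\Big[\sum_i\sigma_i|g_\nu-g_\pi|(x_i)-\tfrac12\Omega(\nu)\Big]\le2\,\mathbb E\sup_\nu\Big[\sum_i\sigma_ig_\nu(x_i)-\tfrac12\Omega(\nu)\Big].$$
Here we used (F2) and $\mathbb E\sum_i\sigma_ig_\pi(x_i)=0$. By the Gibbs variational formula, the right side equals
$$\frac1\lambda\,\mathbb E\log\int\exp\Big(2\lambda\sum_i\sigma_ig(x_i)-4\lambda^2s\|g\|_P^2\Big)d\pi(g).$$
Since $\cosh a\le1+a^2$ for $|a|\le1$, we have $\mathbb Ee^{2\lambda\sigma_ig(x_i)}\le e^{4\lambda^2\|g\|_P^2}$. Jensen's inequality completes the proof. ∎

**Proof of Theorem 4.** Let $\mathcal G_b$ be generated by the examples in the first $b$ blocks, with $\mathcal G_b$ trivial for $b\le0$. Let $\pi_{l,b}$ be the conditional law of $\hat g_l$ given $\mathcal G_b$. Put $g_{l,b}=g_{\pi_{l,b}}$ and $g_b=\sum_lg_{l,b}$. Then $g_b$ is the conditional mean of $\hat g$, so $|g_b|\le1$.

*Step 1: the lag.* Fix $b$. By (F1), there is a copy $(x'_t,y'_t)_{t\in B_b}$ of block $b$ that is independent of $\mathcal G_{b-2}$ and differs from the block with probability at most $\beta(k)$.

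Let $t\in B_b$. Conditioning on $\mathcal G_b$ gives $\mathbb E[\xi_t\hat g(x_t)]=\mathbb E[\xi_tg_b(x_t)]$. By independence and the linearity of $\mu$,
$$\mathbb E[\xi(x'_t,y'_t)g_{b-2}(x'_t)]=\mathbb E\mu(g_{b-2})=\mathbb E\mu(\hat g).$$
The left side differs from $\mathbb E[\xi_tg_{b-2}(x_t)]$ by at most $2\beta(k)$. Hence
$$\big|\mathbb E[\xi_t\hat g(x_t)-\mu(\hat g)]\big|\le\mathbb E|g_b-g_{b-2}|(x_t)+2\beta(k).$$

Next apply (F1) to $(x'_t)_{t\in B_b}$ along each residue class modulo $j$, using fresh uniform variables. We obtain variables $x_t^*$ that are i.i.d. within each class and independent of $\mathcal G_{b-2}$. They satisfy $\mathbb P(x_t^*\ne x_t)\le\beta(k)+\beta_X(j)$. Since $0\le|g_b-g_{b-2}|\le2$, the triangle inequality gives
$$|\mathbb E\Delta(\hat g)|\le\frac1n\sum_{l=0}^LD_l+4\beta(k)+2\beta_X(j),\qquad D_l:=\sum_{b=1}^m\sum_{t\in B_b}\mathbb E|g_{l,b}-g_{l,b-2}|(x^*_t).\tag{A.1}$$

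*Step 2: one block.* Condition on $\mathcal G_{b-2}$, and apply Lemma A.1 to each residue class with $\pi=\pi_{l,b-2}$. The supremum in the lemma allows the choice $\nu=\pi_{l,b}$, however this depends on the data. Summing over the at most $j$ classes and taking expectations gives
$$\sum_{t\in B_b}\mathbb E|g_{l,b}-g_{l,b-2}|(x_t^*)\le|B_b|\,\mathbb E\|g_{l,b}-g_{l,b-2}\|_P+\frac j\lambda\,\mathbb E\,\mathrm{KL}(\pi_{l,b}\|\pi_{l,b-2})+4\lambda|B_b|r_l^2 .$$

*Step 3: summing over blocks.* The sequence $(g_{l,b})_b$ is a martingale in $L^2(P)$ that ends at $\hat g_l$. Its increments are orthogonal, so
$$\sum_b\mathbb E\|g_{l,b}-g_{l,b-2}\|_P^2\le2r_l^2.$$
Since $\sum_b|B_b|^2\le nk$, Cauchy–Schwarz bounds the sum of the first terms by $r_l\sqrt{2nk}$.

Writing $H$ for Shannon entropy, we also have
$$\sum_b\mathbb E\,\mathrm{KL}(\pi_{l,b}\|\pi_{l,b-2})=\sum_b\big[H(\hat g_l\mid\mathcal G_{b-2})-H(\hat g_l\mid\mathcal G_b)\big]\le2\log N_l.$$
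Therefore
$$D_l\le r_l\sqrt{2nk}+\frac{2j\log N_l}\lambda+4\lambda nr_l^2.$$

If $N_l=1$ or $r_l=0$, then $D_l=0$. Otherwise take $\lambda=\min\{1/2,\sqrt{j\log N_l/(2nr_l^2)}\}$. The last two terms then sum to at most $6r_l\sqrt{nj\log N_l}+8j\log N_l$. Substituting into (A.1) proves the theorem. ∎

**Proof of Theorem 5.** We may assume $jd\le n$. Write $\rho=\sqrt{(jd+k)/n}+\beta_X(j)+\beta(k)$. We first show that for every $\xi$ and every binary class $\mathcal C$ of VC dimension at most $d$,
$$\mathbb E\sup_{h\in\mathcal C}|\Delta(h)|\le C\rho.\tag{A.2}$$

Let $h^{(l)}$ be a point of $\mathcal C_l$ nearest to $h$. Since the functions are binary, $P|h-h^{(l)}|=\|h-h^{(l)}\|_P^2\le4^{-l}$. Let $L\ge0$ be the least integer with $4^{-L}\le\sqrt{jd/n}$. As $|\xi|\le1$,
$$|\Delta(h-h^{(L)})|\le2\cdot4^{-L}+\sup_{h',h''\in\mathcal C}\Big[\frac1n\sum_t|h'-h''|(x_t)-P|h'-h''|\Big].$$
The last supremum involves only the features. Applying (F1) and (F3) to each residue class of $[n]$ modulo $j$ bounds its expectation by $C\sqrt{jd/n}+\beta_X(j)$.

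It remains to bound the maximum over $\mathcal C_L$. Choose $\tilde h\in\mathcal C_L$ and a sign $\varsigma$ to maximize $\varsigma\Delta(\tilde h)$. Put $\hat g_0=\varsigma\tilde h^{(0)}$ and $\hat g_l=\varsigma(\tilde h^{(l)}-\tilde h^{(l-1)})$, with $\tilde h^{(L)}=\tilde h$. Then $r_l\le3\cdot2^{-l}$ and $\log N_l\le Cd(l+1)$. Theorem 4 gives
$$\mathbb E\max_{\mathcal C_L}|\Delta|\le C\sum_{l\ge0}2^{-l}\sqrt{\frac{jd(l+1)+k}n}+\frac{Cjd(L+1)^2}n+4\beta(k)+2\beta_X(j).$$
Since $(L+1)^2\le C\sqrt{n/(jd)}$, this proves (A.2).

Finally, Lipschitz continuity gives
$$\ell(h(x),y)=\ell(0,y)+\int_0^1\ell'(a,y)\,\mathbb I_{[h(x)>a]}\,da,\qquad|\ell'|\le1.$$
For each $a$, the class $\{\mathbb I_{[h>a]}:h\in\mathcal H\}$ has VC dimension at most $d$. Apply (A.2) with $\xi(x,y)=\ell'(a,y)$ and integrate over $a$. The term $\ell(0,y)$ is covered by (A.2) with $\mathcal C=\{1\}$. ∎

## B Proofs of Optimization Error (Theorem 6)

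**Lemma B.1.** *Let $V_0,\dots,V_{K-1}\in\mathbb R^p$ have unitary Fourier transform $\widehat V$. Let $\widehat w$ be the unitary transform of $(w^{(i)})_i$ padded with zeros to length $K$. Then $\sum_\omega\|\widehat w(\omega)\|^2=\|w\|^2$, and*
$$\frac1k\sum_{a=k-1}^{K-1}\Big\|\sum_{i=0}^{k-1}w^{(i)}V_{a-i}\Big\|^2\le2\sum_\omega\|\widehat w(\omega)\|^2\|\widehat V(\omega)\|^2.$$

*Proof.* The inner sums are entries of the circular convolution of $w$ and $V$, whose transform is $\sqrt K\,\widehat w(\omega)\widehat V(\omega)$. Apply Parseval's identity and $K\le2k$. ∎

**Lemma B.2.** *Under (A2),*
$$\mathbb E\max_\omega\|\widehat U_b(\omega)\|^2\le C\log(2k),\qquad\max_\omega\mathbb E\big[\|\widehat U_b(\omega)\|^2\,\mathbb I_{[\|\widehat U_b(\omega)\|>M]}\big]\le Ce^{-cM^2}.$$

*Proof.* Independent centered vectors $X_a$ in a Hilbert space satisfy [16]
$$\mathbb E\cosh\Big(\lambda\Big\|\sum_aX_a\Big\|\Big)\le\prod_a\mathbb E\big[e^{\lambda\|X_a\|}-\lambda\|X_a\|\big],\qquad\lambda\ge0.$$
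For $s\ge0$, the inequality $s\|u\|\le2s^2+\|u\|^2/8$ gives
$$\mathbb E\big[e^{s\|u\|}-s\|u\|\big]\le1+\tfrac{s^2}2\,\mathbb E\big[\|u\|^2e^{s\|u\|}\big]\le1+Cs^2e^{2s^2}\le e^{C's^2}.$$
Taking $s=\lambda/\sqrt K$ yields $\mathbb E\cosh(\lambda\|\widehat U_b(\omega)\|)\le e^{C'\lambda^2}$. Hence $\mathbb P(\|\widehat U_b(\omega)\|>s)\le2e^{-cs^2}$. Both claims follow by integrating this tail, with a union bound over $\omega$ for the first. ∎

**Proof of Theorem 6(a).** By Lemma B.1 and Cauchy–Schwarz, the convex function $f_b$ is Lipschitz with constant
$$G_b=\sqrt2\min\{M,\max_\omega\|\widehat U_b(\omega)\|\}.$$
Lemma B.2 gives $\mathbb EG_b^2\le\Gamma:=C\min\{M^2,\log(2k)\}$.

Now apply Lemma B.1 to the part of $U_b$ removed by thresholding. For every fixed $v\in\mathcal W$,
$$|\mathbb Ef_b(v)-F(v)|\le\Big(\frac1k\sum_{t\in B_b}\mathbb E\|v(x_t-\tilde x_t)\|^2\Big)^{1/2}\le Ce^{-cM^2}.\tag{B.1}$$

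The rest is the argument of [27, Theorem 6] with random Lipschitz constants. The regret bound for projected gradient descent gives
$$\sum_{b=1}^m[f_b(v_{b-1})-f_b(w)]\le\frac1{2\eta}+\frac\eta2\sum_{b=1}^mG_b^2.$$
Moreover $f_b(v_{b-2})\le f_b(v_{b-1})+\eta G_bG_{b-1}$, where $G_0:=0$. Hence
$$\sum_{b=1}^m\mathbb E[f_b(v_{b-2})-f_b(w)]\le\frac1{2\eta}+\frac32\eta m\Gamma.$$

The iterate $v_{b-2}$ depends only on symbols up to time $(b-2)k$, and $f_b$ depends only on later symbols. So (B.1) applies conditionally with $v=v_{b-2}$, and it also applies with $v=w$. Dividing by $m$ and using the convexity of $F$ proves the claim. ∎

**Proof of Theorem 6(b).** Let $X_b$ be the matrix with rows $x_t^\top$, $t\in B_b$. Lemmas B.1 and B.2 give $\mathbb E\|X_b\|_{\rm op}^2\le Ck\log(2k)$. The regret bound gives
$$\sum_{t=1}^n[\ell(w_{t-1}x_t,y_t)-\ell(wx_t,y_t)]\le\frac1{2\eta}+\frac\eta2\sum_{t=1}^n\|x_t\|^2.\tag{B.2}$$

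For $t\in B_b$,
$$(w_{t-1}-v_{b-1})x_t=-\eta\sum_{s\in B_b,\,s<t}\langle x_s,x_t\rangle g_s.$$
The coefficients form the strictly lower triangular part of $X_bX_b^\top$. By repeated halving of the index set, this part is a sum of $\lceil\log_2k\rceil$ matrices, each consisting of submatrices of $X_bX_b^\top$ on disjoint rows and disjoint columns. Its operator norm is therefore at most $\lceil\log_2k\rceil\|X_b\|_{\rm op}^2$. Since $\|g_s\|\le1$,
$$\sum_{t\in B_b}\|(w_{t-1}-v_{b-1})x_t\|\le\eta k\lceil\log_2k\rceil\|X_b\|_{\rm op}^2.$$

For $b\ge2$, nonexpansiveness of the projection gives $\|v_{b-1}-v_{b-2}\|\le\eta\sqrt k\|X_{b-1}\|_{\rm op}$. Thus
$$\sum_{t\in B_b}\|(v_{b-1}-v_{b-2})x_t\|\le\eta k\|X_b\|_{\rm op}\|X_{b-1}\|_{\rm op}.$$
For $b=1$ this sum is zero.

Replacing $w_{t-1}$ by $v_{b-2}$ throughout (B.2) therefore costs at most $C\eta nk\log^2(2k)$ in expectation. By independence, $\mathbb E\ell(v_{b-2}x_t,y_t)=\mathbb EF(v_{b-2})$ for $t\in B_b$. Dividing by $n$ and using convexity completes the proof. ∎

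## C Proofs of Excess Generalization Error (Theorems 1–3)

**Proof of Theorem 1.** For any fixed $h\in\mathcal H$, we have $\mathbb EF_S(\hat h)\le\mathbb EF_S(h)=F(h)$. Hence $\mathbb EF(\hat h)-F(h)\le\mathbb E\sup_{\mathcal H}|F-F_S|$, and Theorem 5 applies. ∎

**Proof of Theorem 2.** Choose the constant in $M$ so that $e^{-cM^2}\le1/m$. Then $\min\{M^2,\log(2k)\}\le C\Lambda$. Substituting the stated step sizes into Theorem 6 gives both claims. ∎

The lower bounds use a standard fact about biased coins.

**Lemma C.1.** *Let $\tau$ be uniform on $\{\pm1\}^R$. Let $\mathcal U$ be side information, independent of $\tau$, that determines counts $n_1,\dots,n_R$. Given $\tau$ and $\mathcal U$, draw independent signs, of which $n_l$ have mean $\alpha\tau_l$. Let $\bar\tau_l$ be the conditional mean of $\tau_l$ given $\mathcal U$ and these signs. Then*
$$\mathbb E\bar\tau_l^2\le2\alpha^2\,\mathbb En_l,\qquad\mathbb E\bar\tau_l\bar\tau_{l'}=0\quad(l\ne l').$$

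*Proof.* Given $\mathcal U$, the variables $\bar\tau_l$ are independent and centered. This gives the second claim. By Pinsker's inequality, $\mathbb E[\bar\tau_l^2\mid\mathcal U]$ is at most twice the mutual information between $\tau_l$ and its $n_l$ signs. That information is at most $n_l$ times the relative entropy of a sign of mean $\alpha$ with respect to a fair sign, which is at most $n_l\alpha^2$. ∎

**Proof of Theorem 3(a).** Identify the two labels with $\pm1$, and let $a_1,\dots,a_d$ be shattered by $\mathcal H$. Draw $\tau$ uniformly from $\{\pm1\}^d$.

Mark each time independently with probability $1/j$. A marked time carries a pair $(a_I,Y)$, where $I$ is uniform on $[d]$ and $Y$ is a sign of mean $\alpha\tau_I$. Let $(x_t,y_t)$ be the pair at the latest mark in $(t-j,t]$. If there is no such mark, let $x_t=a_1$ and let $y_t$ be a fresh fair sign. For each $\tau$ this is a $(j,j)$-window stream, and hence a $(j,k)$-window stream.

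A window contains a mark with probability at least $1-e^{-1}$. So the excess risk of any classifier $h$ is at least
$$(1-e^{-1})\frac\alpha d\sum_{l=1}^d\mathbb I_{[h(a_l)\ne\tau_l]}.$$

Reveal to the learner all marks, indices and fair signs, together with the signs $Y$ at marked times in $[2-j,n]$. This information determines $S$, and Lemma C.1 applies with $\mathbb En_l\le2n/(jd)$.

Take $\alpha=\frac14\min\{1,\sqrt{jd/n}\}$, so that $\mathbb E\bar\tau_l^2\le1/4$. Every guess of $\tau_l$ is then wrong with probability at least $(1-\mathbb E|\bar\tau_l|)/2\ge1/4$. Hence, for some $\tau$, the expected excess risk is at least $c\min\{1,\sqrt{jd/n}\}$.

Repeat the construction with the single point $a_1$ and with $k$ in place of $j$. The features are now constant, so this is again a $(j,k)$-window stream. It gives the lower bound $c\sqrt{k/n}$. The larger of the two bounds proves the claim. ∎

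**Proof of Theorem 3(b).**

*The instance.* Put
$$T=\lfloor k/2\rfloor,\qquad R=\min\{\lfloor(T-1)/2\rfloor,\,m\},\qquad\gamma=\frac1{2T},\qquad\alpha=\frac14\sqrt{R/m}.$$
For $l\in[R]$, let $\omega_l=2\pi l/T$ and $c_l(a)=\sqrt{2/T}\cos(\omega_la)$ for $0\le a<T$, with $c_l(a)=0$ otherwise. The vectors $c_l$ are orthonormal.

Draw $\tau$ uniformly from $\{\pm1\}^R$. Each symbol $z_s$ has three independent parts: a standard Gaussian $u_s$, a mark present with probability $\gamma$, and a uniform seed. Define
$$Z_{s,l}=\sum_ac_l(a)u_{s-a},\qquad J_s=\arg\max_{l\in[R]}|Z_{s,l}|.$$
For fixed $s$, the $Z_{s,l}$ are independent standard Gaussians. Use the seed to draw a sign $\varepsilon_s$ of mean $\alpha\tau_{J_s}$.

If the latest mark at or before $t$ is at time $s=t-r$ with $r<T$, set
$$y_t=\varepsilon_s\operatorname{sign}(Z_{s,J_s})\cos(\omega_{J_s}r).$$
Otherwise set $y_t=0$. Then $|y_t|\le1$, and $y_t$ depends only on the last $2T-1\le k$ symbols. With the loss $\ell(a,y)=-ya$, condition (A2) holds, and $F(w)=-\langle\theta,w\rangle$ where $\theta_i=\mathbb E[y_tu_{t-i}\mid\tau]$.

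*The size of $\theta$.* Let $A=\mathbb E\max_l|Z_{s,l}|$, so that $A\ge c\sqrt{\log(2R)}$. By symmetry among the $Z_{s,l}$ and under changes of their signs,
$$\mathbb E\big[\operatorname{sign}(Z_{s,l})\,\mathbb I_{[J_s=l]}\,u_{s-a}\big]=\frac AR\,c_l(a)\qquad\text{for all }a\in\mathbb Z.$$
The latest mark has age $r$ with probability $\gamma(1-\gamma)^r$. Let $\tilde c_l(r)=(1-\gamma)^r\cos(\omega_lr)$ for $0\le r<T$, and zero otherwise. Writing $*$ for ordinary convolution, we obtain
$$\theta=\sum_{l=1}^R\tau_l\vartheta_l,\qquad\vartheta_l=\frac{\alpha\gamma A}R\,\tilde c_l*c_l .$$

Since $(1-\gamma)^r\ge1/2$ for $r<T$, taking the real part gives $|\sum_r\tilde c_l(r)e^{-\mathrm i\omega_lr}|\ge T/4$. Also $|\sum_ac_l(a)e^{-\mathrm i\omega_la}|=\sqrt{T/2}$. The convolution has fewer than $2T$ nonzero entries, so Cauchy–Schwarz gives
$$\|\tilde c_l*c_l\|\ge\frac{(T/4)\sqrt{T/2}}{\sqrt{2T}}=\frac T8.$$
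Consequently
$$V:=\Big(\sum_l\|\vartheta_l\|^2\Big)^{1/2}\ge\frac{\alpha A}{16\sqrt R}=\frac A{64\sqrt m}.$$
We have $\mathbb E\|\theta\|^2=V^2$ and $\mathbb E\|\theta\|^4\le3V^4$. Hölder's inequality then gives $\mathbb E\|\theta\|\ge V/\sqrt3$.

*What the learner can know.* Reveal all inputs and marks, together with $\varepsilon_s$ for the marked times $s\in[2-T,n]$. This information determines $S$. Let $n_l$ count those marked times with $J_s=l$. Then $\mathbb En_l\le(n+T)\gamma/R\le2m/R$, and Lemma C.1 gives $\mathbb E\bar\tau_l^2\le1/4$.

For any output $\hat w$ in the unit ball, the orthogonality in Lemma C.1 gives
$$\mathbb E\langle\theta,\hat w\rangle\le\mathbb E\Big\|\sum_l\bar\tau_l\vartheta_l\Big\|\le\Big(\sum_l\mathbb E\bar\tau_l^2\,\|\vartheta_l\|^2\Big)^{1/2}\le\frac V2.$$

The excess risk equals $\|\theta\|-\langle\theta,\hat w\rangle$. Its expectation, averaged over $\tau$, is therefore at least
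$$(3^{-1/2}-2^{-1})V\ge c\sqrt{\log(2R)/m}.$$
Finally, $R\ge1$ and $R\ge\min\{k/12,m\}$, so $\log(2R)\ge c\Lambda$. Some value of $\tau$ attains the bound. ∎

## D Proof of the Fast Rate (Theorem 7)

Let $\tilde h$ be a point of the net within distance $\delta$ of $\hat h$. Put
$$\hat g=\tilde h-h^*,\qquad r^2=\mathbb E\|\hat g\|_P^2,\qquad\mathcal E=\mathbb EF(\tilde h)-F(h^*).$$
We have the identity
$$(\tilde h(x)-y)^2-(h^*(x)-y)^2=\hat g(x)^2+2(h^*(x)-y)\hat g(x).$$
Since $\mathcal H$ is convex and $h^*$ minimizes $F$, the last term has nonnegative population mean for every value of $\tilde h$. Hence $r^2\le\mathcal E$.

The loss is 2-Lipschitz, so $F_S(\tilde h)\le F_S(h^*)+2\delta$. Apply Theorem 4 with $L=0$ twice: to $\hat g^2$ with $\xi=1$, and to $\hat g$ with $\xi(x,y)=h^*(x)-y$. Both functions range over sets of size at most $N$, and $\|\hat g^2\|_P\le\|\hat g\|_P$. With $D=(j\log N+k)/n$, this gives
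$$\mathcal E\le C\big(\sqrt{\mathcal ED}+D+\beta(k)+\beta_X(j)\big)+2\delta.$$
Solving for $\mathcal E$ and using $F(\hat h)\le F(\tilde h)+2\delta$ completes the proof. ∎
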